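\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\dn}{\mathfrak{d}_n}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\spn}{\operatorname{span}}

\title{Dimension-Free Excess Risk Bounds for\\ Exponentially Concave Losses over Every Convex Class}
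\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdavi and Jin bounded the excess risk of empirical risk minimization with a Lipschitz exp-concave loss by $O(d\log n/n)$, under an extra assumption on the distribution. We remove that assumption and replace $d\log n$ by the offset Rademacher complexity of the class of predictors, the quantity that governs least squares. This quantity never exceeds $d$ and is finite in infinite dimension. The bound holds with high probability for every bounded convex class, has no logarithmic factor, and needs neither strong convexity nor smoothness. It yields the rates known from least squares for kernel classes and for $\ell_1$ balls. It also yields the adaptive rate $s\log(ed/s)/n$ for sparse predictors, which answers a question of Mahdavi and Jin. For scalar predictions, the bound is minimax optimal among proper learners on every symmetric convex class. The main tool is a new localized contraction inequality for convex losses.
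\end{abstract}

\section{Introduction}
We study learning with an exponentially concave (exp-concave) loss from i.i.d.\ examples $z_i=(x_i,y_i)$, $i=1,\dots,n$, with unknown distribution $P$. Let $\W$ be a convex set of predictors $w:\X\to\R^q$, let $\K=\W-\W$, and suppose that
\[
\|v(x)\|\le B\qquad\text{for all } v\in\K,\ x\in\X,
\]
where $\|\cdot\|$ is the Euclidean norm. Linear prediction is the case $q=1$, $w(x)=w^\top x$, and we may take $B=2R$ if $\|w\|\le R$ and $\|x\|\le1$. General stochastic optimization over a subset of $\R^d$ is the case $q=d$, $w(x)=w$.

For every $z=(x,y)$, the loss $\ell(\cdot,z)$ is assumed to be $G$-Lipschitz and $\alpha$-exp-concave on $\{w(x):w\in\W\}$. The second condition means that $\exp(-\alpha\ell(\cdot,z))$ is concave. The risk and the empirical risk are
\[
\cL(w)=\E\,\ell(w(x),z),\qquad \cL_n(w)=\frac1n\sum_{i=1}^n\ell(w(x_i),z_i).
\]
With $w_*$ a minimizer of $\cL$ over $\W$, the excess risk and its empirical version are
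\[
\Ex(w)=\cL(w)-\cL(w_*),\qquad \Ex_n(w)=\cL_n(w)-\cL_n(w_*).
\]
We assume that risks are finite and that the minima we refer to are attained. To keep suprema measurable, we take $\W$ to be separable in the uniform norm. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $C$ may change from line to line.

For linear prediction in $\R^d$, Mahdavi and Jin~\cite{mj} proved that empirical risk minimization (ERM) has excess risk $O(d\log n/n)$ with high probability. They required the second moment matrix of the gradient at $w_*$ to dominate $\theta\,\E[xx^\top]$ for some $\theta>0$. They asked whether $\log n$ can be removed, and whether $d$ can be replaced by $s\log d$ when $w_*$ is $s$-sparse. Later work concentrated on the first question. The rate $d/n$ was obtained in expectation for regularized ERM with smooth losses~\cite{kl}, and for ERM with losses that are strongly convex in the prediction~\cite{gs}. Mehta~\cite{mehta} proved the bound $O((d\log n+\log(1/\delta))/n)$ for ERM at confidence $1-\delta$, with no assumption on $P$, and conjectured that $\log n$ is unnecessary. Puchkin and Zhivotovskiy~\cite{pz} confirmed this when the empirical risk is strongly convex in a seminorm that also controls the increments of the loss. Their condition excludes losses with a flat part, such as the squared hinge loss.

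Much less is known about replacing the dimension. For the square loss, the local~\cite{bbm} or offset~\cite{lrs} Rademacher complexity of the predictors bounds the excess risk over any convex class. Similar bounds hold for Lipschitz losses if $\Ex(w)$ dominates a multiple of $\E\|w(x)-w_*(x)\|^2$~\cite{bbm,acl}. Strong convexity in the prediction gives this inequality, as does the assumption of~\cite{mj}, but exp-concavity does not. Bounds in terms of an effective dimension have been proved under strong convexity in the prediction~\cite{ag} and under self-concordance~\cite{mobr}. Vijaykumar~\cite{vij} treats all bounded exp-concave losses through the offset complexity of the \emph{loss} class. The usual contraction principle does not transfer that complexity to the predictors, because the Lipschitz bound goes the wrong way on the negative quadratic term. Estimating it by covering numbers brings back logarithms. Whether exp-concavity can control a localized complexity is raised as an open problem in~\cite[Section~5]{mehta}.

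We show that it can: the least squares bound holds for every Lipschitz exp-concave loss and every convex class. The proof has two parts. We first find a subspace of small codimension on which $\K$ has small Rademacher average. We then show that, in the remaining directions, a convex loss is H\"older continuous on each sublevel set of the risk, with a constant that shrinks with the level. The theorem of Bednorz and Lata\l a~\cite{bl} on Bernoulli processes lets us join the two parts without losing a logarithm.

\section{The Algorithms}
Our main result concerns ERM itself,
\begin{equation}\label{eq:erm}
\wh\in\mathop{\arg\min}_{w\in\W}\ \cL_n(w).
\end{equation}
It has no tuning parameter. The minimizer need not be unique, and our bounds hold for all minimizers simultaneously.

For sparse learning, let $\W\subset\R^d$ and let $w(x)$ be linear in $w$. Write $\|w\|_0$ for the number of nonzero coordinates, and put $\pi(s)=s\log(ed/s)$ and $\pi(0)=0$. We use the standard penalized estimator
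\begin{equation}\label{eq:pen}
\wt\in\mathop{\arg\min}_{w\in\W}\ \Big\{\cL_n(w)+\frac{\lambda\,\pi(\|w\|_0)}{n}\Big\}.
\end{equation}
It does not need to know the sparsity of $w_*$. We study only its statistical behavior, not the cost of computing it.

\section{Main Results}
Throughout, $\eps_i\in\{\pm1\}$ and $\beps_i\in\{\pm1\}^q$ are independent, uniformly distributed, and independent of the sample. Define
\begin{equation}\label{eq:dn}
M=\frac1\alpha+GB,\qquad
\dn=\E\sup_{v\in (G/M)\K}\ \sum_{i=1}^n\Big(2\langle\beps_i,v(x_i)\rangle-\|v(x_i)\|^2\Big).
\end{equation}
This is the offset Rademacher complexity~\cite{lrs} of the rescaled class, without the factor $1/n$. It depends on the loss only through $\alpha$ and $G$, and on $P$ only through the law of $x$. If the supremum is taken over all of $\spn\K$, it equals the squared norm of the projection of $(\beps_i)_{i\le n}$ onto a subspace of dimension at most $\dim\spn\K$. Hence
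\begin{equation}\label{eq:dim}
\dn\le\dim\spn\K .
\end{equation}

\begin{thm}\label{thm:main}
For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Ex(w)\le 2\,\Ex_n(w)+CM\,\frac{\dn+t}{n}\qquad\text{for all }w\in\W .
\]
In particular, on this event every solution of \eqref{eq:erm} satisfies
\[
\cL(\wh)-\cL(w_*)\le C\Big(\frac1\alpha+GB\Big)\frac{\dn+t}{n}.
\]
\end{thm}

The following bounds come from the theorem and its proof. Let $b\le GB$ be the supremum of $|\ell(w(x),z)-\ell(w'(x),z)|$ over $w,w'\in\W$ and all $z$.

\begin{cor}\label{cor:ex}
Let $t\ge1$. Each of the following holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] Consider linear prediction in a separable Hilbert space with $\|x\|\le1$, $\|w\|\le R$ and $B=2R$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E[x\otimes x]$. Then
\[
\Ex(\wh)\le C\min_{k\ge1}\bigg\{\frac{M(k+t)}{n}+GR\sqrt{\frac1n\sum_{j>k}\lambda_j}\bigg\}.
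\]
\item[(ii)] Consider linear prediction in $\R^d$ with $\|x\|_\infty\le1$, $\|w\|_1\le R$ and $B=2R$. Then
\[
\Ex(\wh)\le C\min_{m\in\mathbb N}\bigg\{\frac{M\big(m\log(e+d/m)+t\big)}{n}+\frac{G^2R^2}{Mm}\bigg\}.
\]
\item[(iii)] If $\dim\spn\K\le d$ and $U=\max(1/\alpha,b)$, then
\[
\Ex(\wh)\le CU\,\frac{d\log(e+GB/U)+t}{n}.
\]
\end{enumerate}
\end{cor}

The next theorem answers the sparsity question of~\cite{mj}. It also covers approximate sparsity and places no condition on the design.

\begin{thm}\label{thm:sparse}
Let $\wt$ solve \eqref{eq:pen} with $\lambda\ge C_0M$. For every $t\ge1$, with probability at least $1-3e^{-t}$,
\[
\Ex(\wt)\le\inf_{u\in\W}\Big\{4\,\Ex(u)+\frac{2\lambda\,\pi(\|u\|_0)}{n}\Big\}+\frac{CMt}{n}.
\]
In particular, if $\|w_*\|_0=s$ and $\lambda=C_0M$, then $\Ex(\wt)\le CM\,(s\log(ed/s)+t)/n$.
\end{thm}

Finally, we show that the complexity in Theorem~\ref{thm:main} has the right order on each symmetric class. Let $\dn^*$ be the supremum of $\dn$ over all laws of $x$.

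\begin{thm}\label{thm:lower}
Let $q=1$, $\W=-\W$, $B=\sup_{v\in\K,\,x\in\X}|v(x)|>0$ and $\alpha GB\le1$.
\begin{enumerate}
\item[(a)] For every $G$-Lipschitz $\alpha$-exp-concave loss and every $P$, we have $\E\,\Ex(\wh)\le C\dn^*/(\alpha n)$.
\item[(b)] The loss $\ell(u,z)=(1-2\alpha Gyu)^2/(8\alpha)$, $y\in\{\pm1\}$, is $G$-Lipschitz and $\alpha$-exp-concave. With this loss, every learner with output in $\W$ has expected excess risk at least $c\,\dn^*/(\alpha n)$ for some $P$.
\end{enumerate}
\end{thm}

\begin{remark}
Theorem~1 of~\cite{mj} gives a bound of order at least $\max(GR,\,G^2/(\alpha\theta))\,(d\log n+t)/n$, with failure probability $2\lceil\log_2n\rceil e^{-t}$. Since $\theta\le G^2$ unless $x=0$ almost surely, Theorem~\ref{thm:main} and \eqref{eq:dim} imply that bound up to an absolute constant. Taking $q=d$, they also give the rate $(d+t)/n$ conjectured in~\cite{mehta}, without the extra condition of~\cite{pz}. Corollary~\ref{cor:ex}(iii) does so while keeping the logarithmic dependence on $G$ of~\cite[Theorem~1]{mehta}.

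The larger gain occurs when $\dn$ is much smaller than $d$, and in particular when $d\ge n$ and the rate $d/n$ says nothing. If $\lambda_j=O(j^{-p})$ with $p>1$, part (i) gives the rate $n^{-p/(p+1)}$. If $d\ge\sqrt n$ and $M$ is of order $GR$, part (ii) gives the rate $\sqrt{\log(ed/\sqrt n)/n}$. This is the optimal rate of convex aggregation, which ERM was known to attain for the square loss~\cite{lecue}.
\end{remark}

\section{Analysis}
Besides symmetrization and the inequalities of Bernstein, Fano and Pinsker, we use the following four results.

\medskip\noindent\emph{Contraction}~\cite{lt,maurer}. Let $A\subset(\R^q)^n$, and suppose $|\psi_i(a)-\psi_i(a')|\le L\|a_i-a_i'\|$ on $A$. Then $\E\sup_{A}\sum_i\eps_i\psi_i(a)\le\sqrt2L\,\E\sup_A\sum_i\langle\beps_i,a_i\rangle$. For $q=1$ the factor $\sqrt2$ can be dropped.

\medskip\noindent\emph{Talagrand's inequality}~\cite{bousquet}. Let $Z=\sup_f|\sum_{i\le n}f(z_i)|$, where the functions $f$ are centered, bounded by $a$, and have variance at most $\nu$. Then $Z\le2\E Z+\sqrt{2n\nu u}+4au/3$ with probability at least $1-e^{-u}$.

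\medskip\noindent\emph{The Sudakov--Fernique inequality}~\cite{vershynin}. If two centered Gaussian processes satisfy $\E(X_a-X_{a'})^2\le\E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\E\sup_aX_a\le\E\sup_aY_a$.

\medskip\noindent\emph{The Bernoulli theorem}~\cite{bl}. Let $A\subset\R^N$ be bounded and let $\beta=\E\sup_{a\in A}\sum_i\eps_ia_i$. Then $A\subset A_1+A_2$, where $\sup_{a\in A_1}\|a\|_1\le C\beta$ and $\E\sup_{a\in A_2}\langle g,a\rangle\le C\beta$ for a standard Gaussian vector $g$.

\subsection{Proof of Theorem~\ref{thm:main}}
For a set $\mathcal A$ of maps $\X\to\R^q$, define
\[
\widehat\Rad_n(\mathcal A)=\E_{\beps}\sup_{v\in\mathcal A}\sum_{i=1}^n\langle\beps_i,v(x_i)\rangle,\qquad
\Rad_n(\mathcal A)=\E\,\widehat\Rad_n(\mathcal A).
\]
For an integer $k\ge1$, a \emph{$k$-sketch} is a linear map $T:\spn\K\to\R^k$ that is bounded on $\K$. We write $\K_T=\K\cap\ker T$. Sketches appear only in the analysis and do not depend on the sample. The next theorem says that the directions seen by a sketch cost only their number.

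\begin{thm}\label{thm:sketch}
Let $T$ be a $k$-sketch, let $U\ge\max(1/\alpha,b)$, and put $\Lambda=\log(e+GB/U)$. For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Ex(w)\le2\,\Ex_n(w)+C\,\frac{U(k\Lambda+t)+G\,\Rad_n(\K_T)}{n}\qquad\text{for all }w\in\W .
\]
\end{thm}

A good sketch always exists, by the following lemma, which is proved in Appendix~A.

\begin{lemma}\label{lem:section}
Let $k=\lfloor200\,\dn\rfloor+1$. There is a $k$-sketch $T$ with $G\,\Rad_n(\K_T)\le Mk/5$.
\end{lemma}

Apply Theorem~\ref{thm:sketch} with this sketch and $U=M$. Since $\Lambda\le\log(e+1)$ and $k\le200\,\dn+t$, we obtain the first claim of Theorem~\ref{thm:main}. The second follows from $\Ex_n(\wh)\le0$.

It remains to prove Theorem~\ref{thm:sketch}, for which we need two lemmas. Put $\phi_w(z)=\ell(w(x),z)-\ell(w_*(x),z)$. The first lemma is known up to its constant~\cite{vanerven,mehta}, and Appendix~B recalls the proof.

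\begin{lemma}\label{lem:bern}
If $U\ge\max(1/\alpha,b)$, then $\E\,\phi_w^2\le3U\,\Ex(w)$ for all $w\in\W$.
\end{lemma}

The second is the localized contraction inequality. It uses only that the loss is convex and Lipschitz.

\begin{lemma}\label{lem:contr}
Let $T,U,\Lambda$ be as in Theorem~\ref{thm:sketch}. Fix $z_1,\dots,z_n$ and a nonempty convex set $\cS\subset\W$. Let $\Phi(w)\in\R^n$ have coordinates $\Phi_i(w)=\ell(w(x_i),z_i)$, and put
\[
\sigma=\sup_{w,w'\in\cS}\|\Phi(w)-\Phi(w')\|,\qquad
\omega=\sup_{w,w'\in\cS}\sum_{i=1}^n\big(\Phi_i(w)-\Phi_i(w')\big).
\]
Then
\[
\E_\eps\sup_{w\in\cS}\sum_{i=1}^n\eps_i\Phi_i(w)\le
C\Big(\sqrt{k\Lambda(\sigma^2+U\omega)}+Uk\Lambda+G\,\widehat\Rad_n(\K_T)\Big).
\]
\end{lemma}

The quantities $\sigma$ and $\omega$ involve only the losses. The predictions of two elements of $\cS$ may be far apart, and this is why strong convexity is not needed.

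\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $Q=Uk\Lambda+G\,\Rad_n(\K_T)$. Fix $r>0$. The set $\cS=\{w\in\W:\Ex(w)\le r\}$ is convex and contains $w_*$. Put
\[
A=\E\sup_{w\in\cS}\sum_i\eps_i\phi_w(z_i),\qquad Z=n\sup_{w\in\cS}|\Ex_n(w)-\Ex(w)| .
\]
Since $\phi_{w_*}=0$, symmetrization gives $\E Z\le4A$. The quantities of Lemma~\ref{lem:contr} satisfy $\omega\le nr+2Z$ and $\sigma^2\le4\sup_{\cS}\sum_i\phi_w(z_i)^2$. As $|\phi_w|\le U$, Lemma~\ref{lem:bern}, symmetrization and contraction give
\[
\E\sup_{w\in\cS}\sum_i\phi_w(z_i)^2\le3Unr+4UA .
\]
Hence $\E(\sigma^2+U\omega)\le13Unr+24UA$. Replacing $\phi_w(z_i)$ by $\Phi_i(w)$ does not change $A$. So Lemma~\ref{lem:contr} and Jensen's inequality give $A\le C(\sqrt{Q(nr+A)}+Q)$. Since $A$ is finite, it follows that $A\le C(\sqrt{Qnr}+Q)$.

Now apply Talagrand's inequality with $a=2U$ and $\nu=3Ur$. With probability at least $1-e^{-u}$,
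\[
Z\le C\Big(\sqrt{(Q+Uu)\,nr}+Q+Uu\Big).
\]
The right side is at most $nr/4$ whenever $nr\ge C_1(Q+Uu)$, for a large enough $C_1$.

Put $r_0=C_1(Q+2Ut)/n$ and use this with $r_j=2^jr_0$ and $u_j=2^{j+1}t$ for all $j\ge0$. The total failure probability is at most $\sum_je^{-u_j}\le e^{-t}$. On the remaining event, take any $w\in\W$ and let $j$ be the least index with $\Ex(w)\le r_j$. Then
\[
\Ex(w)-\Ex_n(w)\le\frac{r_j}4\le\frac{\Ex(w)}2+\frac{r_0}4 ,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Write $\rho=\widehat\Rad_n(\K_T)$. The function
\[
\ell_i(u)=\inf_{w\in\W}\big\{\ell(w(x_i),z_i)+G\|u-w(x_i)\|\big\}
\]
is a convex $G$-Lipschitz extension of $\ell(\cdot,z_i)$ to $\R^q$.

\medskip\noindent\emph{Step 1: an expansion modulo the kernel.}
We build a net from a subspace of finite codimension, as in the proof of Carl's inequality~\cite{carl}. Let $D=\cS-\cS\subset\K$. The set $T(D)$ is bounded, convex and symmetric, so its gauge is a norm on its span. A maximal $1/4$-separated subset of $T(D)$ in this norm has at most $9^k$ points, by comparing volumes. Hence there is $\N\subset D$ with
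\[
|\N|\le9^k,\qquad T(D)\subset T(\N)+\tfrac12T(D).
\]
Fix $w_0\in\cS$, put $j_0=\lceil\log_2(1+GB/U)\rceil$, and take an integer $J>j_0$. Iterating the inclusion, we write each $w\in\cS$ as
\[
w=w_0+\sum_{j=0}^{J-1}2^{-j}v_j^w+2^{-J}\bar v^w+e^w,\qquad v_j^w\in\N,\quad \bar v^w\in D,\quad Te^w=0 .
\]
We call $v_0^w,\dots,v_{J-1}^w$ the digits of $w$. Solving for $e^w$ shows that $e^w\in3D$, so $e^w\in3\K_T$.

\medskip\noindent\emph{Step 2: splitting the kernel part.}
Apply the Bernoulli theorem to $\{(e^w(x_i))_{i\le n}:w\in\cS\}\subset\R^{nq}$. We obtain vectors $h(w)=(h_i(w))_{i\le n}\in(\R^q)^n$ with
\begin{equation}\label{eq:h}
\sum_i\|e^w(x_i)-h_i(w)\|\le C\rho,\qquad \E\sup_{w\in\cS}\langle g,h(w)\rangle\le C\rho .
\end{equation}
Replace each $h_i(w)$ by its projection onto the centered ball of radius $3B$. This ball contains $e^w(x_i)$ and the projection is $1$-Lipschitz. So both bounds in \eqref{eq:h} persist, the second by the Sudakov--Fernique inequality. Define
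\[
u_i(w)=w_0(x_i)+\sum_{j=0}^{J-1}2^{-j}v^w_j(x_i)+h_i(w),\qquad p_i(w)=w(x_i)-u_i(w).
\]
Since $p_i(w)=e^w(x_i)-h_i(w)+2^{-J}\bar v^w(x_i)$, we have
\begin{equation}\label{eq:p}
\|p_i(w)\|\le7B,\qquad\sum_i\|p_i(w)\|\le\tau:=C\rho+2^{-J}nB .
\end{equation}
Let $\Psi_i(w)$ be $\ell_i(u_i(w))$ clipped to the interval $[\inf_{\cS}\Phi_i,\sup_{\cS}\Phi_i]$, whose length is at most $U$. Then $|\Psi_i(w)-\Phi_i(w)|\le\min(U,G\|p_i(w)\|)$, and so
\begin{equation}\label{eq:psi}
\|\Psi(w)-\Phi(w)\|_1\le G\tau,\qquad\|\Psi(w)-\Phi(w)\|^2\le UG\tau .
\end{equation}

\medskip\noindent\emph{Step 3: increments.}
Put $H^2=\sigma^2+U\omega+UG\tau$. Suppose that the digits of $w$ and $w'$ first differ at index $j$. We claim that
\begin{equation}\label{eq:incr}
\|\Psi(w)-\Psi(w')\|\le20H\,2^{-(j-j_0)_+/2}+G\|h(w)-h(w')\| .
\end{equation}
If all digits agree, the second term alone is an upper bound, because $\ell_i$ is $G$-Lipschitz. If $j\le j_0$, then \eqref{eq:psi} bounds the left side of \eqref{eq:incr} by $\sigma+2\sqrt{UG\tau}\le3H$.

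Now let $j>j_0$ and $\eta=2^{2-j}$. Since $\sum_{l=j}^{J-1}2^{-l}(v_l^w-v_l^{w'})\in\eta D$, there are $a,a'\in\cS$ such that, for all $i$,
\[
u_i(w)-u_i(w')=\eta\big(a(x_i)-a'(x_i)\big)+h_i(w)-h_i(w').
\]
Consider the convex combinations
\[
m_i=\frac{u_i(w)+\eta a'(x_i)}{1+\eta},\qquad m_i'=\frac{u_i(w')+\eta a(x_i)}{1+\eta}.
\]
They satisfy $(1+\eta)(m_i-m_i')=h_i(w)-h_i(w')$. The corresponding gaps in Jensen's inequality,
\begin{align*}
\Gamma_i&=\ell_i(u_i(w))+\eta\,\Phi_i(a')-(1+\eta)\ell_i(m_i),\\
\Gamma_i'&=\ell_i(u_i(w'))+\eta\,\Phi_i(a)-(1+\eta)\ell_i(m_i'),
\end{align*}
are nonnegative, and
\begin{equation}\label{eq:id}
\ell_i(u_i(w))-\ell_i(u_i(w'))=\Gamma_i-\Gamma_i'+\eta\big(\Phi_i(a)-\Phi_i(a')\big)+(1+\eta)\big(\ell_i(m_i)-\ell_i(m_i')\big).
\end{equation}

We bound the maximum and the sum of the gaps. (Nonnegative Bregman divergences are used in a related way in~\cite{cly}.) By \eqref{eq:p} we have $\|u_i(w)-a'(x_i)\|\le8B$, so
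\[
\Gamma_i\le G\|u_i(w)-m_i\|+\eta G\|a'(x_i)-m_i\|=\frac{2\eta G}{1+\eta}\|u_i(w)-a'(x_i)\|\le\frac{16\eta GB}{1+\eta}.
\]
The predictor $\bar w=(w+\eta a')/(1+\eta)$ lies in $\cS$, and $m_i=\bar w(x_i)-p_i(w)/(1+\eta)$. Therefore
\[
\sum_i\Gamma_i\le\sum_i\big(\Phi_i(w)+\eta\,\Phi_i(a')-(1+\eta)\Phi_i(\bar w)\big)+2G\tau\le(1+\eta)(\omega+2G\tau).
\]
Multiply the two bounds and use $\eta GB\le4\cdot2^{j_0-j}U$. This gives
\[
\|\Gamma\|^2\le16\eta GB(\omega+2G\tau)\le128\cdot2^{j_0-j}H^2 .
\]
The same bound holds for $\Gamma'$. Both vectors are nonnegative, so $\|\Gamma-\Gamma'\|\le16H\,2^{(j_0-j)/2}$. As vectors in $\R^n$, the last two terms of \eqref{eq:id} have norms at most $\eta\sigma\le4H\,2^{(j_0-j)/2}$ and $G\|h(w)-h(w')\|$. Clipping does not increase distances, so \eqref{eq:incr} follows.

\medskip\noindent\emph{Step 4: Gaussian comparison.}
Attach a standard Gaussian variable $\gamma(v_0,\dots,v_j)$ to each word in the alphabet $\N$, independently of each other and of $g$. Define
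\[
Y_w=20H\sum_{j=j_0}^{J-1}2^{(j_0-j)/2}\,\gamma(v^w_0,\dots,v^w_j)+\sqrt2\,G\,\langle g,h(w)\rangle .
\]
If the digits of $w$ and $w'$ first differ at $j$, then their words ending at index $\max(j,j_0)$ differ. Hence
\[
\E(Y_w-Y_{w'})^2\ge800H^2\,2^{-(j-j_0)_+}+2G^2\|h(w)-h(w')\|^2\ge\|\Psi(w)-\Psi(w')\|^2 .
\]
The inequality between the two ends also holds when all digits agree. Let $g'$ be a standard Gaussian vector in $\R^n$. There are at most $9^{k(j+1)}$ words ending at index $j$, so the Sudakov--Fernique inequality and \eqref{eq:h} give
\begin{align*}
\E\sup_{w\in\cS}\langle g',\Psi(w)\rangle
&\le20H\sum_{j\ge j_0}2^{(j_0-j)/2}\sqrt{2k(j+1)\log9}+CG\rho\\
&\le C\big(H\sqrt{k\Lambda}+G\rho\big).
\end{align*}
A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. With \eqref{eq:psi}, we obtain
\[
\E_\eps\sup_{w\in\cS}\sum_i\eps_i\Phi_i(w)\le G\tau+C\big(H\sqrt{k\Lambda}+G\rho\big).
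\]
To finish, use $\sqrt{k\Lambda UG\tau}\le Uk\Lambda+G\tau$ and let $J\to\infty$, so that $\tau\to C\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ex}}
For (i), let $T$ return the coordinates along the first $k$ eigenvectors, and let $\Pi$ be the orthogonal projection onto their complement. Then
\[
\Rad_n(\K_T)\le2R\,\E\Big\|\sum_i\eps_i\Pi x_i\Big\|\le2R\sqrt{n\sum_{j>k}\lambda_j}.
\]
Apply Theorem~\ref{thm:sketch} with $U=M$ and the best $k$. For (iii), apply Theorem~\ref{thm:sketch} with an injective linear map $T:\spn\K\to\R^d$, so that $\K_T=\{0\}$.

For (ii), we use a standard maximal inequality (see~\cite{lrs}). For a countable family of vectors $a_l\in\R^n$, numbers $c_l$, and $\kappa>0$,
\begin{equation}\label{eq:max}
\E\sup_l\big\{2\langle\eps,a_l\rangle-\kappa\|a_l\|^2-c_l\big\}\le\frac2\kappa\log\sum_le^{-\kappa c_l/2}.
\end{equation}
It follows from Jensen's inequality and $\E\exp(\kappa\langle\eps,a\rangle-\kappa^2\|a\|^2/2)\le1$.

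We combine this with Maurey's sampling argument. Let $\beta=2RG/M$. Every $v\in(G/M)\K$ is the mean of a random vector with values in $\{\pm\beta e_1,\dots,\pm\beta e_d\}$. Replacing $v$ by the average of $m$ independent copies lowers the sum in \eqref{eq:dn} by at most $n\beta^2/m$ in expectation. There are at most $\binom{2d+m-1}{m}\le(e+2ed/m)^m$ such averages. So \eqref{eq:max} with $\kappa=1$ gives
\[
\dn\le2m\log(e+2ed/m)+\frac{4nG^2R^2}{M^2m},
\]
and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}
For $I\subset\{1,\dots,d\}$, let $\W_I$ be the intersection of $\W$ with the span of $w_*$ and $\{e_j:j\in I\}$. This class is convex, has dimension at most $|I|+1$, and has $w_*$ as a risk minimizer. Apply Theorem~\ref{thm:main} and \eqref{eq:dim} to $\W_I$, with $t+\pi(|I|)+|I|$ in place of $t$. Since $\binom ds\le e^{\pi(s)}$, the failure probabilities sum to at most $e^{-t}\sum_{s\ge0}e^{-s}\le2e^{-t}$. Since $s\le\pi(s)$, on the remaining event
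\[
\Ex(w)\le2\,\Ex_n(w)+2C_0M\,\frac{\pi(\|w\|_0)+t}{n}\qquad\text{for all }w\in\W,
\]
for an absolute constant $C_0$. If $\lambda\ge C_0M$, the definition of $\wt$ then gives, for every $u\in\W$,
\[
\Ex(\wt)\le2\,\Ex_n(u)+\frac{2\lambda\,\pi(\|u\|_0)}{n}+\frac{2C_0Mt}{n}.
\]
Choose a deterministic $u$ that attains the infimum in the theorem to within $M/n$. By Bernstein's inequality and Lemma~\ref{lem:bern}, $\Ex_n(u)\le2\,\Ex(u)+CMt/n$ with probability at least $1-e^{-t}$. Substituting this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Here $1/\alpha\le M\le2/\alpha$. We use Khintchine's inequality $\E|\eps_1+\dots+\eps_m|\ge\sqrt{m/2}$.

For (a), let $\beta=GB/M$. Taking the law of $x$ to be a point mass shows that $\dn^*\ge a\sqrt{2n}-na^2$ for $0\le a\le\beta$. If $\beta\ge1/(2\sqrt n)$, then $\dn^*\ge1/4$, and the claim follows by integrating the tail bound of Theorem~\ref{thm:main}. Otherwise $\dn^*\ge n\beta^2$. In that case symmetrization, contraction and \eqref{eq:dn} give
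\[
\E\,\Ex(\wh)\le\frac{2G\,\Rad_n(\K)}{n}\le\frac{M(\dn+n\beta^2)}{n}\le\frac{2M\dn^*}{n}.
\]

For (b), predictions lie in $[-B/2,B/2]$. On this interval $|\ell'|\le G$ and $\ell''=\alpha G^2\ge\alpha(\ell')^2$, so the loss has the stated properties. The class $\F=2\alpha G\,\W$ is convex and symmetric, takes values in $[-1,1]$, and contains $(G/M)\K$. For $f=2\alpha Gw$, the loss equals $(f(x)-y)^2/(8\alpha)$. For a finite sequence $\mathbf x=(x_i)$ in $\X$, define
\[
\val(\mathbf x)=\E\sup_{f\in\F}\sum_i\big(2\eps_if(x_i)-f(x_i)^2\big),
\]
and let $V$ be the supremum of $\val(\mathbf x)$ over sequences of length at most $n$. Then $0<\dn^*\le V\le n$. The claim now follows from the next lemma, which is proved in Appendix~C.

\begin{lemma}\label{lem:lower}
Every learner with output in $\F$ has expected excess square loss at least $cV/n$ for some finitely supported distribution on $\X\times\{\pm1\}$.
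\end{lemma}

\section{Conclusions and Future Work}
On every convex class, ERM with a Lipschitz exp-concave loss satisfies the excess risk bound of least squares. The dimension enters only as one way to bound $\dn$.

Several questions remain. The lower bound is limited to proper learners, scalar predictions, symmetric classes and $\alpha GB\le1$. For large $\alpha GB$, Corollary~\ref{cor:ex}(iii) improves the dependence on $G$ in finite dimension, and we do not know the best dependence for a general class. Our results concern the batch setting and do not improve the online algorithm of~\cite{mj}. It would be interesting to attain the bound of Theorem~\ref{thm:main} efficiently in one pass over the data.

\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:section}}
The lemma is a Rademacher version of the low $M^*$ estimate of convex geometry~\cite{pt}. The proof follows the pattern of the small-ball method~\cite{mendelson}, applied to sums over blocks.

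Let $\K'=(G/M)\K$, so that $\|v(x)\|\le1$ for $v\in\K'$. Put $\|v\|_P^2=\E\|v(x)\|^2$ and $\K'(r)=\{v\in\K':\|v\|_P\le r\}$. For $v\in\K'$ we have $v/20\in\K'$ and
\[
2\sum_i\langle\beps_i,v(x_i)\rangle=20\sum_i\Big(2\big\langle\beps_i,\tfrac{v(x_i)}{20}\big\rangle-\big\|\tfrac{v(x_i)}{20}\big\|^2\Big)+\frac1{20}\sum_i\|v(x_i)\|^2 .
\]
The squared norm is $2$-Lipschitz on the unit ball. So symmetrization and contraction give $\E\sup_{\K'(r)}\sum_i\|v(x_i)\|^2\le nr^2+4\sqrt2\,\Rad_n(\K'(r))$. Taking suprema and expectations in the identity above and rearranging, we obtain
\begin{equation}\label{eq:loc}
\Rad_n(\K'(r))\le20\,\dn+\frac{nr^2}{20}<\frac k{10}+\frac{nr^2}{20}.
\end{equation}
If $k>n$, take $T=0$ and apply \eqref{eq:loc} with $r=1$.

Otherwise let $m=\lfloor n/k\rfloor$ and $r=m^{-1/2}$. Then $nr^2\le2k$, so $\Rad_n(\K'(r))<k/5$. It suffices to find $T$ with $\K'\cap\ker T\subset\K'(r)$. Draw an auxiliary i.i.d.\ sample $(x_i',\beps_i')_{i\le km}$, split its indices into blocks $I_1,\dots,I_k$ of size $m$, and set
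\[
T_jv=\sum_{i\in I_j}\langle\beps_i',v(x_i')\rangle,\qquad T=(T_1,\dots,T_k).
\]
Every realization of $T$ is a $k$-sketch. If $v\in\K'$ and $\|v\|_P=r$, then $\E(T_jv)^2=mr^2=1$ and
\[
\E(T_jv)^4\le3\,\E\Big(\sum_{i\in I_j}\|v(x_i')\|^2\Big)^2\le3\big((mr^2)^2+mr^2\big)=6 .
\]
H\"older's inequality gives $\E|T_jv|\ge1/\sqrt6>2/5$. On the other hand, symmetrization over the independent blocks and contraction give
\[
\E\sup_{v\in\K'(r)}\sum_{j=1}^k\big(\E|T_jv|-|T_jv|\big)\le2\,\E\sup_{v\in\K'(r)}\sum_{j=1}^k\eps_jT_jv=2\,\Rad_{km}(\K'(r))<\frac{2k}5 ,
\]
where we used $\Rad_{km}\le\Rad_n$. Fix a realization for which the supremum on the left is less than $2k/5$. Then $Tv\ne0$ for every $v\in\K'$ with $\|v\|_P=r$. Since $\K'$ is convex and contains $0$, scaling gives the same conclusion when $\|v\|_P>r$. Thus $\K'\cap\ker T\subset\K'(r)$. \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:bern}}
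Since $1/U\le\alpha$, the loss is $(1/U)$-exp-concave. For $\kappa\in(0,1)$ and $w_\kappa=w_*+\kappa(w-w_*)$, this gives
\[
0\ge-\frac{\Ex(w_\kappa)}U\ge\E\log\big(1+\kappa(e^{-\phi_w/U}-1)\big).
\]
Divide by $\kappa$ and let $\kappa\to0$. As $|\phi_w|\le U$, dominated convergence gives $\E\,e^{-\phi_w/U}\le1$. The lemma follows from the inequality $e^{-a}\ge1-a+a^2/3$, valid for $|a|\le1$. \qed

\section*{Appendix C. Proof of Lemma~\ref{lem:lower}}
We combine the random labeling argument of~\cite{lrs}, which controls small scales, with the local entropy method~\cite{yb}, which controls large scales.

Let $\mathbf x^m$ be the sequence $\mathbf x$ with each point repeated $m$ times. A sum of $m$ signs is distributed as its absolute value times an independent sign. So Jensen's inequality, Khintchine's inequality and the symmetry of $\F$ give
\begin{equation}\label{eq:rep}
\val(\mathbf x^m)\ge\E\sup_{f\in\F}\sum_i\big(\sqrt{2m}\,\eps_if(x_i)-mf(x_i)^2\big).
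\end{equation}
Substituting $f/\sqrt{2m}$ for $f$ shows that $\val(\mathbf x^m)\ge\val(\mathbf x)/2$. We may therefore fix a sequence $\mathbf x$ of length $n'\in(n/2,n]$ with $\val(\mathbf x)\ge V/3$.

Let $m$ be a large absolute integer, to be chosen at the end. Put
\[
\rho^2=\frac Vm,\qquad A=\{(f(x_i))_{i\le n'}:f\in\F\},\qquad\psi=\E\sup_{a\in A,\,\|a\|\le\rho}\langle\eps,a\rangle .
\]
Suppose that a learner $\widehat f$ has expected excess square loss less than $\rho^2/(64n)=V/(64mn)$ for every finitely supported distribution. We derive a contradiction.

\medskip\noindent\emph{Small scales.}
Give the $N=mn'$ entries $\bar x_i$ of $\mathbf x^m$ independent random labels $\eps_i$, and let $P$ be uniform on the labeled entries. The risk of $f$ is
\[
1-\frac1N\sum_{i\le N}\big(2\eps_if(\bar x_i)-f(\bar x_i)^2\big).
\]
The sample touches at most $n$ entries, chosen independently of the labels. For $f=\widehat f$, these entries contribute at most $V$ to the expectation of the sum. The other entries contribute at most $0$, because their labels are independent of $\widehat f$. The expected excess risk, averaged over the labels, is thus at least $(\val(\mathbf x^m)-V)/N$. Since $N\le mn$, this forces $\val(\mathbf x^m)\le2V$. By \eqref{eq:rep}, $\val(\mathbf x^m)\ge\sqrt{2m}\,\psi-m\rho^2$. Hence
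\begin{equation}\label{eq:small}
\psi\le\frac{3V}{\sqrt{2m}} .
\end{equation}

\medskip\noindent\emph{Large scales.}
We show that
\begin{equation}\label{eq:large}
\val(\mathbf x)\le4\psi+C\rho^2,
\end{equation}
with $C$ independent of $m$. For $a\in A$, let $P_a$ choose $i\le n'$ uniformly and output $x_i$ with a label of mean $a_i/2$. Since $a/2\in A$, the excess risk under $P_a$ is $\|\widehat a-a/2\|^2/n'$, where $\widehat a=(\widehat f(x_i))_i$. Also
\[
\mathrm{KL}(P_a^n\,\|\,P_0^n)\le\frac{n\|a\|^2}{4n'}\le\frac{\|a\|^2}2 .
\]
By Markov's inequality, $\|\widehat a-a/2\|\ge\rho/4$ has probability less than $1/4$. So the learner identifies $a$, with error probability less than $1/4$, within any finite subset of $A$ whose mutual distances are at least $\rho$.

Suppose first that $\rho\le1$. If $A$ contained a point $a$ of norm $\rho$, Pinsker's inequality would bound the total variation distance between $P_a^n$ and $P_0^n$ by $1/2$, which rules out such a test. Since $A$ is convex and contains $0$, it lies in the ball of radius $\rho$. Then $\val(\mathbf x)\le2\psi$, and \eqref{eq:large} holds.

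Suppose now that $\rho>1$. By Fano's inequality, the logarithm of the size of a $\rho$-separated subset of $\{a\in A:\|a\|\le4\rho\}$ is at most $\frac43(8\rho^2+\log2)\le12\rho^2$. For $a_0\in A$ and $r\ge\rho$, the map $a\mapsto\rho(a-a_0)/(2r)$ sends $A$ into itself. Hence $\{a\in A:\|a-a_0\|\le8r\}$ is covered by at most $e^{12\rho^2}$ balls of radius $2r$ centered in $A$. By induction on $j\ge0$, the set $\{a\in A:\|a\|\le2\cdot4^j\rho\}$ has a $2\rho$-net $\N_j\subset A$ of size at most $e^{12j\rho^2}$.

Given $a\in A$, take the least $j$ with $\|a\|\le2\cdot4^j\rho$, and take $a'\in\N_j$ within distance $2\rho$ of $a$. Then $(a-a')/2$ lies in $A$ and has norm at most $\rho$. Moreover, $\|a'\|^2\le2\|a\|^2+8\rho^2$ and $\|a\|^2/2\ge c_j$, where $c_0=0$ and $c_j=2\cdot16^{j-1}\rho^2$ for $j\ge1$. Therefore
\[
2\langle\eps,a\rangle-\|a\|^2\le4\Big\langle\eps,\frac{a-a'}2\Big\rangle+2\rho^2+\Big(2\langle\eps,a'\rangle-\frac{\|a'\|^2}4-c_j\Big).
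\]
Applying \eqref{eq:max} with $\kappa=1/4$ gives
\[
\val(\mathbf x)\le4\psi+2\rho^2+8\log\Big(1+\sum_{j\ge1}e^{\rho^2(12j-16^{j-1}/4)}\Big).
\]
Since $\rho^2>1$, we have $\sum_j\beta_j^{\rho^2}\le(\sum_j\beta_j)^{\rho^2}$ for all $\beta_j\ge0$. So the logarithm is at most $C\rho^2$, and \eqref{eq:large} follows.

Together, \eqref{eq:small} and \eqref{eq:large} give $V/3\le12V/\sqrt{2m}+CV/m$. This is false for a large enough absolute constant $m$, which proves the lemma with $c=1/(64m)$. \qed

\end{document}
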